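# Optimal fermionic deformations of the Gross-Witten-Wadia model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fermion determinant with Veneziano parameter $\tau$ can turn the Gross-Witten-Wadia transition into a crossover, or generate an IR fixed point. We determine how large these effects can be at large $N$, over all coupling-independent insertions $\prod_j|\det(U-w_j)|^2$ with $\tau N$ factors. We find sharp upper and lower bounds on the specific heat at every coupling. For small $\tau$, the largest disc around the critical coupling on which it can have a bounded analytic continuation has radius of exact order $\tau^{2/3}\ln(1/\tau)$. This order is attained by a model with an entire planar free energy, whose strong coupling expansion converges at all couplings. Nevertheless, every insertion leaves at least of order $N^2$ zeros of the partition function within a distance of this order. Finally, an IR fixed point, defined by the vanishing of the Wilson loop, always satisfies $\lambda^*>1/\tau$. This bound is asymptotically sharp for small and large $\tau$.

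## 1 Introduction

The Gross-Witten-Wadia (GWW) model [1, 2] is the standard example of a lattice gauge theory whose planar strong coupling expansion does not reach the continuum. The obstruction is a third-order transition at 't Hooft coupling $\lambda=2$. Russo and Tierz [3] and Russo [4] studied two deformations by a fermion determinant,

$$\text{model A: }\ \det(2+U+U^\dagger)^\nu ,\qquad \text{model B: }\ \det(2-U-U^\dagger)^\nu ,$$

with $\tau=\nu/N$ fixed. In model A any $\tau>0$ replaces the transition by a crossover. In model B the transition persists, and the $\beta$ function acquires an IR fixed point at the coupling $\lambda^*$ where the Wilson loop vanishes.

One may ask whether a better determinant could do much more with the same number of flavors. We answer this for the family

$$Z_N(t)=\int dU\ \prod_{j=1}^{\nu}|\det(U-w_j)|^2\ e^{\frac{Nt}{2}\mathrm{Tr}(U+U^\dagger)},\qquad t=\frac2\lambda , \tag{1}$$

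where the $w_j$ are independent of $t$. The modulus of $w_j$ encodes a mass and its phase a twist. We take $|w_j|\le1$, since $w\to1/\bar w$ only changes the normalization. By the Fejér–Riesz theorem, (1) includes $\det Q(U)$ for every non-negative trigonometric polynomial $Q\not\equiv0$ of degree at most $\nu$. Models A and B have all $w_j=-1$ and all $w_j=1$.

There are three main results, all in the limit $N\to\infty$, $\nu/N\to\tau$.

* **Specific heat.** We obtain its exact extreme values at each $\lambda$ and $\tau$. For small $\tau$, the greatest possible change in $\partial_tW$, where $W$ is the Wilson loop, is asymptotic to $(3\pi\tau/4)^{2/3}$. Model A achieves $\tau^{2/3}$ at $\lambda=2$.
* **Crossover.** For small $\tau$, model A has complex branch points at distance about $3(\tau/2)^{2/3}$ from $t=1$. We construct an insertion whose free energy has no singularities at all. Its second derivative stays bounded out to a distance of order $\tau^{2/3}\ln(1/\tau)$, and no insertion improves this order.
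* **Fixed point.** We determine the smallest possible $\lambda^*$. Model B is asymptotically optimal as $\tau\to0$, and misses the optimum by a factor tending to $2$ as $\tau\to\infty$.

Determinant insertions in the GWW model go back to Minahan [5]. The closest work after [3, 4] is by Santilli and Tierz [6] and Malik [7], who solve the planar model when all flavors share one mass. Those papers compute particular saddle points, whereas our bounds allow any distribution of masses and twists and any number of cuts. The transition can also be avoided by replacing the Wilson action with the heat kernel [8]; here the Wilson action is kept. Complex zeros of the undeformed model were studied in [9].

Two ideas are borrowed. Proposition 1 is an analogue on the circle of the incompressibility bound for the Laughlin liquid [10], and of its saturation by quasi-holes [11]. Lemma 2 is a version of the Buyarov–Rakhmanov representation of equilibrium measures [12], related to the Abel transforms of [13].

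Section 2 describes the eigenvalue densities. Section 3 treats the specific heat, the crossover and the zeros, and section 4 the fixed point.

## 2 The matrix model with a general insertion

We assume that $N^{-1}\sum_j\delta_{w_j}$ converges weakly to a measure $\sigma$ of mass $\tau>0$ on the closed unit disc. Any such measure can occur, and we call it an *insertion*. Write

$$\Phi^\xi(z)=-\int\ln|z-w|\,d\xi(w),\qquad I(\xi)=\int\Phi^\xi d\xi .$$

The potential and the planar action are

$$V_t=-t\cos\alpha+2\Phi^\sigma(e^{i\alpha}),\qquad \mathcal E_t(\rho)=I(\rho)+\int V_t\,d\rho .$$

We use two standard facts from potential theory [14, Theorems I.1.3, I.3.3, II.3.2].

First, $\mathcal E_t$ has a unique minimizer $\rho_t$ among probability measures on the circle. Among those of finite energy it is characterized by

$$2\Phi^\rho+V_t\ge c\ \text{ outside a set of zero capacity},\qquad 2\Phi^\rho+V_t\le c\ \text{ on }\operatorname{supp}\rho , \tag{2}$$

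for some constant $c$.

Second, the domination principle holds. Let $\mu,\xi$ be positive, compactly supported measures of equal mass, with $\mu$ of finite energy. If $\Phi^\mu\le\Phi^\xi+c$ holds $\mu$-almost everywhere, then it holds throughout $\mathbb C$.

For $t\ge0$ define

$$f(t)=-\mathcal E_t(\rho_t),\qquad W(t)=\int\cos\alpha\,d\rho_t,\qquad \chi(t)=W'(t).$$

In the conventions of [4], the free energy is $-N^2f$ and the specific heat is $N^2t^2\chi$. For the GWW model, $\chi$ equals

$$\chi_0(t)=\tfrac12\min(1,t^{-2}).$$

### 2.1 The allowed eigenvalue distributions

Put $T=1+\tau$ and $u=\sin^2\frac\alpha2$, and let $\Gamma_m$ be the arc $\{u\le m\}$. Let $\mu_t$ be the GWW distribution with total mass $T$. Its density is

$$\frac{T+t\cos\alpha}{2\pi}\quad(t\le T),\qquad \frac t\pi\cos\frac\alpha2\,\sqrt{\Big(\frac Tt-u\Big)_+}\quad(t\ge T). \tag{3}$$

Its support is $\Gamma_{m_+}$, where $m_+=\min(1,T/t)$. It satisfies $2\Phi^{\mu_t}-t\cos\alpha\ge c_0$ on the circle, with equality on the support.

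**Proposition 1.** *Fix $t\ge0$ and $\tau>0$. A probability measure $\rho$ is the eigenvalue distribution of some insertion of mass $\tau$ if and only if $\rho\le\mu_t$.*

*Proof.* If $\rho\le\mu_t$, take $\sigma=\mu_t-\rho$. Then $2\Phi^\rho+V_t=2\Phi^{\mu_t}-t\cos\alpha$, so (2) holds.

Conversely, let $\rho$ satisfy (2), and set

$$H=\Phi^{\rho+\sigma}-\Phi^{\mu_t}-\tfrac12(c-c_0).$$

Then $H\ge0$ $\mu_t$-almost everywhere, hence everywhere by domination. On $\operatorname{supp}\rho$ we also have $H\le0$, so $H$ vanishes there.

Take $z\in\operatorname{supp}\rho$ and average $H$ over the circle of radius $r$ about $z$. Jensen's formula gives

$$\int_0^r(\rho+\sigma)(\Delta_s)\,\frac{ds}s\ \le\ \int_0^r\mu_t(\Delta_s)\,\frac{ds}s ,$$

where $\Delta_s$ is the disc of radius $s$ about $z$. The right side is $O(r)$ uniformly in $z$, and the left side is at least $\rho(\Delta_{r/e})$. Thus $\rho$ has a bounded density. Dividing by $r$ and letting $r\to0$ at Lebesgue points gives $\rho\le\mu_t$. ∎

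It follows that

$$N^{-2}\ln Z_N(t)\to f(t)\qquad(t\ge0). \tag{4}$$

For the upper bound, truncate both logarithmic kernels, let $N\to\infty$, and remove the truncation. For the lower bound, apply Jensen's inequality with the trial measure $\rho_t^{\otimes N}$. Since $\rho_t$ has a bounded density, its entropy is finite and $\Phi^{\rho_t}$ is continuous, so $N^{-1}\sum_j\Phi^{\rho_t}(w_j)\to\int\Phi^{\rho_t}d\sigma$. The convergence in (4) is locally uniform, because the left side is $1$-Lipschitz in $t$.

### 2.2 One-cut solutions

Our examples use even measures $\sigma$ on the unit circle, made of a bounded density and possibly an atom at $-1$. Viewing $\sigma$ as a measure in the variable $u$, define for $0\le p<1$

$$\phi(p)=\int_{u>p}\sqrt{\frac u{u-p}}\ d\sigma(u),\qquad n_t(p)=tp+\phi(p)-\tau . \tag{5}$$

**Lemma 2.** *Let $\sigma$ be of this form. Suppose that, for $t$ in an interval, $n_t$ is continuous and strictly increasing, and $n_t(m)=1$ at some $m=m(t)<1$. Then on that interval $\rho_t$ has support $\Gamma_m$ and $\chi=m^2/2$.*

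*Proof.* For $u\ne u'$ one has

$$\int_0^u\Big(\mathbf 1_{p<u'}\sqrt{\frac{u'}{u'-p}}-1\Big)\frac{\sqrt u\,dp}{p\sqrt{u-p}}=-\ln\Big|1-\frac u{u'}\Big| .$$

For $u'>u$ this follows by expanding in powers of $1/u'$. For $u'<u$, continue analytically in $u'$ and take the real part of the boundary value.

Since $\sigma$ is even, $V_t(\alpha)-V_t(0)=2tu-\int\ln|1-u/u'|\,d\sigma(u')$. Therefore

$$V_t(\alpha)-V_t(0)=\int_0^u\frac{\sqrt u\ n_t(p)\,dp}{p\sqrt{u-p}}=2\int_0^1 g_p(u)\,dn_t(p),$$

where $g_p(u)=\operatorname{arccosh}\sqrt{u/p}$ for $u>p$, and $g_p(u)=0$ otherwise. In particular $\ln p$ is $dn_t$-integrable near $0$.

Let $\omega_p$ be the probability measure on $\Gamma_p$ with density $\cos\frac\alpha2\big/\big(2\pi\sqrt{p-u}\big)$. It is the arcsine law in the variable $\sin\frac\alpha2$. Hence $\Phi^{\omega_p}=-\frac12\ln p-g_p(u)$ on the circle, and $\int\cos\alpha\,d\omega_p=1-p$.

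For the probability measure $\rho=\int_0^m\omega_p\,dn_t(p)$ we obtain

$$2\Phi^\rho+V_t=\text{const}+2\int_m^1g_p(u)\,dn_t(p),$$

which verifies (2). Its Wilson loop is

$$W=\int_0^m(1-p)\,dn_t(p)=1+\min_{m'}\int_0^{m'}\big(n_t(p)-1\big)\,dp .$$

The difference quotient of $W$ between $t$ and $t'$ therefore lies between $m(t)^2/2$ and $m(t')^2/2$. Since $m(t)$ is continuous, the result follows. ∎

For model A, $\phi(p)=\tau/\sqrt{1-p}$, and $n_t(m)=1$ is the normalization condition of [3, 4].

## 3 Critical behavior of the free energy

### 3.1 Sharp bounds on the specific heat

Define $m_-=m_-(t)$ by $\mu_t(\Gamma_{m_-})=1$.

**Theorem 3.** *For every insertion of mass $\tau$, $W=f'$ is Lipschitz on $t\ge0$. Wherever it is differentiable,*

$$\tfrac12m_-^2\le\chi\le\tfrac12m_+^2 . \tag{6}$$

*For each $t\ge0$, each of the two bounds is the right derivative of $W$ at $t$ for some insertion of mass $\tau$.*

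The proof rests on an isoperimetric inequality. For a measurable subset $S$ of the circle, of length $|S|>0$, put

$$D(S)=\sup_\xi\frac{\big(\int\cos\alpha\,d\xi\big)^2}{I(\xi)} .$$

Here $\xi\neq0$ runs over signed measures of total mass zero with a bounded density vanishing off $S$.

**Lemma 4.** *One has $D(S)\ge\sin^4(|S|/4)$. Equality holds for $S=\Gamma_m$, where $D=m^2$.*

*Proof.* Consider the Hilbert space of real functions modulo constants, with norm

$$\|\psi\|^2=4\sum_{k\ge1}k|\hat\psi_k|^2=\frac1{2\pi^2}\iint\frac{(\psi(\alpha)-\psi(\alpha'))^2}{|e^{i\alpha}-e^{i\alpha'}|^2}\,d\alpha\,d\alpha' .$$

Fourier expansion gives $\|\cos\|=1$ and $\langle\psi,\cos\rangle=\frac1\pi\int\psi\cos\alpha\,d\alpha$. For $\xi$ of mass zero it gives $\langle\psi,\Phi^\xi\rangle=\int\psi\,d\xi$.

Thus $D(S)$ is the squared norm of the projection of $\cos$ onto the closed span of the admissible $\Phi^\xi$. The orthogonal complement of this span consists of the functions constant almost everywhere on $S$. Hence

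$$1-D(S)=\sup\big\{\langle\psi,\cos\rangle^2:\ \|\psi\|\le1,\ \psi=0\text{ a.e. on }S\big\}. \tag{7}$$

First take $S=\{a\le|\alpha|\le b\}$. Write $x=\cos\alpha$ and $[\cos b,\cos a]=[x_0-r,x_0+r]$. Let $\xi$ be the even measure whose image in $x$ is

$$\frac{2(x-x_0)\,dx}{\pi\sqrt{r^2-(x-x_0)^2}} .$$

On $S$ its potential is $-\frac12\int\ln|x-x'|\,d\xi(x')=x-x_0$. Its density in $\alpha$ lies in $L^{3/2}$, so it is a limit in energy of admissible measures. Therefore $\Phi^\xi$ is the required projection, and

$$D(S)=\int x\,d\xi=r^2=\sin^2\frac{a+b}2\,\sin^2\frac{b-a}2\ \ge\ \sin^4\frac{b-a}2 ,$$

with equality when $a=0$. Since $|S|=2(b-a)$, the lemma holds for these sets.

For general $S$, take $\psi$ as in (7), with $\langle\psi,\cos\rangle\ge0$. Let $\psi^*$ be the even function, non-increasing in $|\alpha|$, with the same distribution as $\psi$. We rearrange $\psi$ itself, keeping its sign.

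The Baernstein–Taylor inequality [15] states that $\iint\psi(\alpha)\psi(\alpha')k(\alpha,\alpha')$ does not decrease under rearrangement when $k$ is a bounded non-increasing function of distance. Applied to truncations of the kernel in the norm, it gives $\|\psi^*\|\le\|\psi\|$. The Hardy–Littlewood inequality gives $\langle\psi^*,\cos\rangle\ge\langle\psi,\cos\rangle$.

Finally, $\psi^*$ vanishes on a set $\{a\le|\alpha|\le b\}$ of length $|S|$. The case already treated and (7) yield $1-D(S)\le1-\sin^4(|S|/4)$. ∎

*Proof of Theorem 3. Upper bound.* Let $0\le t<t'$ and $\xi=\rho_{t'}-\rho_t$. By (2),

$$\int(2\Phi^{\rho_t}+V_t)\,d\xi\ \ge\ 0\ \ge\ \int(2\Phi^{\rho_{t'}}+V_{t'})\,d\xi .$$

Subtracting gives $2I(\xi)\le(t'-t)\big(W(t')-W(t)\big)$.

By Proposition 1, $\xi$ is admissible for $\Gamma_{m_+(t)}$. Lemma 4 then gives $\big(W(t')-W(t)\big)^2\le m_+(t)^2I(\xi)$. Together these imply

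$$0\le W(t')-W(t)\le\tfrac12m_+(t)^2\,(t'-t).$$

The function $f$ is convex with subgradient $W$, so $f'=W$.

*Lower bound.* Let $S_\epsilon$ be the set where the density of $\rho_t$ exceeds $\epsilon>0$, and let $\xi$ be admissible for $S_\epsilon$. For small $h$, $\rho_t+h\xi$ is a probability measure. Using it as a trial measure at $t+h$, and using (2), we get

$$f(t+h)\ge f(t)+hW(t)+h^2\Big(\int\cos\alpha\,d\xi-I(\xi)\Big).$$

Optimizing over $\xi$ and its scale gives $\chi\ge\frac12D(S_\epsilon)\ge\frac12\sin^4(|S_\epsilon|/4)$.

As $\epsilon\to0$, the sets $S_\epsilon$ increase to a set $S_0$ with $\mu_t(S_0)\ge\rho_t(S_0)=1$. The density (3) is non-increasing in $|\alpha|$. Hence $|S_0|\ge|\Gamma_{m_-}|=4\arcsin\sqrt{m_-}$, which proves (6).

*Sharpness.* Direct integration of (3) gives

$$\int_{u>p}\sqrt{\frac u{u-p}}\ d\mu_t=(T-tp)_+ .$$

For the lower bound, let $\sigma$ be the part of $\mu_t$ outside $\Gamma_{m_-}$. Then $\phi$ is strictly increasing on $[0,m_-]$ and equals $(T-tp)_+$ beyond. Lemma 2 applies for $t'>t$, and $m(t')\to m_-$ as $t'\downarrow t$.

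For the upper bound, take $\sigma=(\tau/T)\mu_t$. If $t\ge T$, Lemma 2 applies for $t'>t$ and gives $m(t')=(t'-t\tau/T)^{-1}\to T/t$. If $t<T$, then $\rho_{t'}=\mu_{t'}-\sigma$ for $t'$ near $t$, so $\chi=\frac12$. ∎

To make the bounds explicit, define $\vartheta\in(0,\pi/2)$ by

$$2\vartheta-\sin2\vartheta=\frac{\pi\tau}{1+\tau}.$$

For $t\ge T$, integration of (3) gives $m_-=m_+\cos^2\vartheta$. For $t\le T$ the mass of a fixed arc $\Gamma_m$ increases with $t$, so $m_-\ge\cos^2\vartheta$. Thus every insertion obeys

$$\cos^4\vartheta\le\frac{\chi}{\chi_0}\le(1+\tau)^2 .$$

In particular, as $\tau\to0$,

$$|\chi-\chi_0|\le\varepsilon:=\tfrac12\max\big(1-\cos^4\vartheta,\ T^2-1\big)=\Big(\frac{3\pi\tau}4\Big)^{2/3}+O(\tau). \tag{8}$$

The leading constant is attained by the lower extremal insertion at $t=T$.

### 3.2 The width of the crossover

The function $\chi_0$ has a corner at $t=1$, and (8) limits how much the corner can be rounded. Fix $M\ge1$. Let $R_M(\sigma)$ be the supremum of the radii $R\le1$ for which $\chi$ extends from $(1-R,1+R)$ to a holomorphic function on $|t-1|<R$ with $|\chi|\le M$. Set $R_M=0$ if there is no such radius.

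**Theorem 5.** *There are constants $c,C,c_k,C_k>0$ such that the following holds for each fixed $M\ge1$ and $k\ge2$, and all sufficiently small $\tau>0$.*

*(a) Every insertion of mass $\tau$ has*
$$R_M\le C\,\tau^{2/3}\ln(1/\tau).$$
*If $\chi$ is of class $C^k$ on $[\frac12,\frac32]$, then $\max|\chi^{(k)}|\ge c_k\,\tau^{-2(k-1)/3}$ on that interval.*

*(b) There is an insertion of mass $\tau$, independent of $M$ and $k$, for which $f$ agrees on $t\ge0$ with an entire function. It has*
$$R_M\ge c\,\tau^{2/3}\ln(1/\tau),$$
*and $|\chi^{(k)}|\le C_k\,\tau^{-2(k-1)/3}$ on $t\ge0$.*

*Proof of (a).* We use Bernstein's theorem [16]: there is $c_B>0$ such that every polynomial of degree at most $n$ differs from $|s|$ by at least $c_Br/n$ somewhere on $[-r,r]$. Note that

$$\big|\chi_0(1+s)-\tfrac12(1-s-|s|)\big|\le\tfrac32s^2 .$$

Take $n=\lceil\log_2(M/\varepsilon)\rceil$ and $r=8n\varepsilon/c_B$, and suppose that $R_M>2r$. By Cauchy's estimates, the Taylor polynomial of degree $n$ approximates $\chi(1+s)$ on $[-r,r]$ within $M2^{-n}\le\varepsilon$.

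By (8), some polynomial of degree at most $n$ then approximates $|s|/2$ within $2\varepsilon+\frac32r^2$. This is at most $3\varepsilon$ for small $\tau$, while Bernstein's theorem requires an error of at least $4\varepsilon$. Hence $R_M\le2r$.

For the derivatives, take $h=2^{k+2}\varepsilon$ and form the $k$-th difference on the points $1+h-jh$, $0\le j\le k$. For $\chi_0$ it equals $\chi_0(1+h)-\frac12\le-h/2$. For $\chi$ it differs from this by at most $2^k\varepsilon=h/4$. Therefore $\max|\chi^{(k)}|\ge\frac14h^{1-k}$. ∎

For comparison, consider model A. Put

$$\delta=\tau^{2/3},\qquad t=1+\delta s,\qquad 1-m=\delta x^2 .$$

The normalization condition becomes $(1+\delta s)x^3-(s-\tau^{1/3})x-1=0$. As $\tau\to0$ this tends to $x^3-sx-1=0$, with $x(0)=1$. Thus $\chi_0(1)-\chi(1)\sim\tau^{2/3}$.

The limiting discriminant has simple zeros at $4s^3=27$. Along $s=re^{2\pi i/3}$, the number $e^{2\pi i/3}x$ is a non-real root of $X^3-rX-1$, and it meets its conjugate at $4r^3=27$. So the physical branch has a square-root singularity there, and $R_M\sim3(\tau/2)^{2/3}$. Model A falls short of the optimum by a logarithm.

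### 3.3 A model with an entire free energy

We now prove Theorem 5(b). We start from a model in which half of the flavors are massless and the other half have twists spread over an angle of order $\tau^{1/3}$. We replace its function $m(t)$ by a nearby entire function, and reconstruct $\sigma$ from (5). The main point is to show that the reconstructed measure is positive.

In this subsection $y=1-m$ and $v=1-u$, and $\phi$ is regarded as a function of $y$. We assume $\delta\le\frac12$. All constants, including those implicit in $\asymp$, are independent of $\tau$ and of the parameter $\eta$ introduced below.

**The starting model.** Consider even measures on the circle whose image in $v\in[0,1]$ consists of an atom of mass $\tau/2$ at $v=0$ and a part $\kappa(v)\,dv/\sqrt{1-v}$. For these,

$$\phi(y)=\frac\tau{2\sqrt y}+\int_0^y\frac{\kappa(v)\,dv}{\sqrt{y-v}}, \tag{9}$$

and the total mass is the value at $y=1$. Begin with

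$$\kappa_0(v)=\frac{\delta^2\sqrt{1+\delta}}{2\pi\sqrt v\,(v+\delta)},\qquad \phi_0(y)=\frac\tau2\Big(\frac1{\sqrt y}+\sqrt{\frac{1+\delta}{y+\delta}}\Big).$$

These satisfy

$$\kappa_0(v)\ge\frac{\delta^2}{2\pi(v+\delta)^{3/2}},\qquad -\phi_0'(y)\ge\frac{\delta^2}{4(y+\delta)^2}. \tag{10}$$

The normalization condition $t(1-y)+\phi_0(y)=1+\tau$ reads $t=G(y)$, where

$$G(y)=\frac1{1-y}-\frac\tau2\big(b_0(y)+b_\delta(y)\big),\qquad b_a(y)=\frac1{\sqrt{y+a}\,\big(\sqrt{y+a}+\sqrt{1+a}\big)} .$$

The functions $b_a$ are decreasing, so $G$ maps $(0,1)$ increasingly onto $\mathbb R$. Let $Y=G^{-1}$ and $\Lambda(t)=1+|t-1|/\delta$. We claim that

$$Y'\ge c\Lambda^{-3},\qquad |Y^{(k)}|\le C_k(\delta\Lambda)^{1-k}\quad(k\ge0). \tag{11}$$

Write $t-1=P-Q$, with $P=y/(1-y)$ and $Q=\frac\tau2(b_0+b_\delta)\asymp\tau/\sqrt y$. The cases $y\le\delta$ and $y\ge\delta$ both give $\min(P,Q)\le2\delta$ and $\max(P,Q)\ge\delta/4$. Hence $P+Q\asymp\delta\Lambda$. Since $y\le P$, this proves the case $k=0$.

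Next, $|b_a^{(k)}|\le C_ky^{-k-1/2}$ and $-b_0'\ge\frac14y^{-3/2}$. With $d=y(1-y)$, it follows that

$$G'\asymp(1-y)^{-2}+\tau y^{-3/2},\qquad d\,G'\asymp\delta\Lambda,\qquad |G^{(k)}|\le C_k\,d^{1-k}G' .$$

In particular $G'\le C\big((1+P)^2+Q^3/\tau^2\big)\le C\Lambda^3$, which is the first bound in (11).

For $k\ge1$, $Y^{(k)}$ is a linear combination of terms $(G')^{-k}\prod_i\big(G^{(j_i)}/G'\big)$ with $\sum_i(j_i-1)=k-1$. Each is at most $C_k\,d\,(dG')^{-k}$. As $d\le C\delta\Lambda$, this completes (11).

**Smoothing.** Fix a real even Schwartz function $K$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Then $\int K=1$ and all higher moments vanish. Moreover $K$ is entire, with $|K(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-2}$. For a small constant $\eta\in(0,1)$, define the entire function

$$\tilde Y(t)=\frac1{\eta\delta}\int_{\mathbb R}K\Big(\frac{t-s}{\eta\delta}\Big)Y(s)\,ds .$$

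For real $t$, expand $Y$ and $Y'$ about $t$ with a Taylor remainder of order 13. Use (11), the vanishing moments, and $\Lambda(t)\le\Lambda(s)(1+|t-s|/\delta)$. This gives

$$|\tilde Y-Y|\le C\eta\,\delta\,\Lambda^{-12},\qquad |\tilde Y'-Y'|\le C\eta\,\Lambda^{-12}. \tag{12}$$

For small $\eta$ we thus have $\tilde Y'\ge Y'/2$, and $\tilde Y$ maps $\mathbb R$ increasingly onto $(0,1)$. Call its inverse $\tilde G$.

Let $t=G(y)$ and $\tilde t=\tilde G(y)$. On $[t-\delta,t+\delta]$, $\Lambda$ stays within a factor $2$ of $\Lambda(t)$. So (11) and (12) give $|\tilde t-t|\le C\eta\delta\Lambda^{-9}$. Using also $|Y''|\le C(\delta\Lambda)^{-1}$, we find

$$|\tilde G'(y)-G'(y)|=\frac{|Y'(t)-\tilde Y'(\tilde t)|}{Y'(t)\,\tilde Y'(\tilde t)}\le C\Lambda^6\cdot\eta\Lambda^{-10}=C\eta\Lambda^{-4}.$$

Now define $\phi_1=(1-y)(G-\tilde G)$. It tends to zero at $y=0$ and $y=1$, because $\Lambda\to\infty$ at both ends. Since $y+\delta\le C\delta\Lambda$,

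$$|\phi_1|\le\frac{C\eta\,\delta^3}{(y+\delta)^2},\qquad |\phi_1'|\le\frac{C\eta\,\delta^2}{(y+\delta)^2}. \tag{13}$$

**Positivity.** Set

$$\kappa_1(v)=\frac1\pi\int_0^v\frac{\phi_1'(y)\,dy}{\sqrt{v-y}} .$$

By Abel's inversion formula, $\kappa=\kappa_0+\kappa_1$ produces $\phi=\phi_0+\phi_1$ in (9). The total mass is still $\tau$, since $\phi_1(1)=0$.

For $v\le\delta$, (13) gives $|\kappa_1|\le C\eta\sqrt\delta$. For $v>\delta$, the range $[v/2,v]$ contributes at most $C\eta\delta^2v^{-3/2}$. On $[0,v/2]$ we integrate by parts, using $\phi_1(0)=0$, and obtain at most

$$C\Big(v^{-1/2}|\phi_1(v/2)|+v^{-3/2}\int_0^1|\phi_1|\,dy\Big)\le C\eta\,\delta^2v^{-3/2}.$$

Comparison with (10) shows that $|\kappa_1|\le C\eta\,\kappa_0$ and $|\phi_1'|\le C\eta\,|\phi_0'|$.

Fix $\eta$ small enough that also $C\eta\le\frac12$. Then $\sigma$ is a positive measure of mass $\tau$. Apart from the atom, its density in $\alpha$ is proportional to $\sqrt v\,\kappa(v)$, which is bounded. Also $\phi$ is strictly increasing in $m$. Lemma 2 therefore applies for all $t\ge0$.

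By construction the normalization condition is now $t=\tilde G(y)$. Hence

$$\chi(t)=\tfrac12\big(1-\tilde Y(t)\big)^2\qquad(t\ge0),$$

and $f$ extends to an entire function. The bounds on $\chi^{(k)}$ follow by convolving (11) with the kernel.

Finally, $|Y'|\le1$ implies $|\tilde Y'(t)|\le Ce^{|\operatorname{Im}t|/(\eta\delta)}$. In the strip $|\operatorname{Im}t|\le\frac12\eta\delta\ln(1/\delta)$ this gives

$$|\tilde Y(t)-\tilde Y(\operatorname{Re}t)|\le C\sqrt\delta .$$

For small $\tau$ we conclude that $|\chi|\le1$ in the whole strip. This proves Theorem 5(b). ∎

In this model the planar expansion in powers of $1/\lambda$ converges to the true free energy for every $\lambda>0$, although $\tau$ can be arbitrarily small.

### 3.4 Zeros of the partition function

Removing the singularities of $f$ does not remove the complex zeros of $Z_N$.

**Corollary 6.** *There is a constant $C'$ with the following property. For every insertion of sufficiently small mass $\tau$, the number $\mathcal N_N$ of zeros of $Z_N$ in the disc*
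$$|t-1|<C'\tau^{2/3}\ln(1/\tau),$$
*counted with multiplicity, satisfies $\liminf_{N\to\infty} \mathcal N_N/N^2>0$.*

*Proof.* By Theorem 5(a), we can choose $C'$ so that the radius is $2R$ with $R_8(\sigma)<R<\frac12$. Suppose that $\mathcal N_N=o(N^2)$ along a subsequence. Let $\mathcal B_N$ be the Blaschke product of the disc with these zeros, and put

$$\ell(t)=f(1)+W(1)(t-1),\qquad h_N=N^{-2}\ln|Z_N/\mathcal B_N|-\operatorname{Re}\ell .$$

The function $h_N$ is harmonic in the disc and symmetric under conjugation. We have $|Z_N(t)|\le Z_N(\operatorname{Re}t)$, and $f-\ell\le R^2$ on the real diameter because $\chi\le\frac12$. By (4) and the maximum principle, $h_N\le R^2+o(1)$.

The logarithm of the modulus of a single Blaschke factor has an $L^1$ norm on the diameter that is bounded independently of its zero. Therefore $h_N\to f-\ell$ in $L^1$ of the diameter. By Harnack's theorem a further subsequence converges to $\operatorname{Re}F$, where $F$ is holomorphic and equals $f-\ell$ on the diameter.

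Since $F(1)=0$ and $\operatorname{Re}F\le R^2$, Carathéodory's inequality bounds the $k$-th Taylor coefficient of $F$ by $2R^2(2R)^{-k}$. On $|t-1|<R$ we obtain

$$|F''|\le2\sum_{k\ge2}k(k-1)2^{-k}=8 .$$

This contradicts $R>R_8(\sigma)$. ∎

The logarithm is necessary in Theorem 5. We have not determined whether it is necessary in Corollary 6.

## 4 The $\beta$ function

At fixed string tension and fixed insertion, the $\beta$ function is $\beta=-2W\ln W/\partial_\lambda W$ [1, 4]. As in [4], we call a coupling $\lambda^*>0$ with $W=0$ an IR fixed point. By Theorem 3, $W$ is strictly increasing in $t$, so each insertion has at most one. Model B has $\lambda^*\sim1/\tau$ for small $\tau$, and $\lambda^*=4/(1+2\tau)$ for $\tau>1+\sqrt2$ [4].

**Theorem 7.** *For each $\tau>0$, the fixed points of insertions of mass $\tau$ fill an interval $[\lambda_{\min},\infty)$, with*

$$\lambda_{\min}>\frac1\tau,\qquad \lim_{\tau\to0}\tau\lambda_{\min}=\lim_{\tau\to\infty}\tau\lambda_{\min}=1 .$$

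*Moreover,*

$$\lambda_{\min}=\frac{8\pi}{T^2\,(4\gamma-\sin4\gamma)},\qquad\text{where}\quad 2\gamma-\sin2\gamma=\frac\pi T, \tag{14}$$

*whenever this expression is at most $2/T$. This is the case for all large $\tau$.*

*Proof.* By Proposition 1, the possible values of $W$ at a given $t$ form an interval. It contains a non-negative value, given by $\rho=\mu_t/T$. Its minimum $W_-(t)$ is obtained by deleting from $\mu_t$ the arc of mass $\tau$ centered at $\alpha=0$. So $t>0$ is a possible fixed point exactly when $W_-(t)\le0$.

As the minimum of $W$ over all insertions, $W_-$ is continuous and strictly increasing by (6). Also $W_-(0)<0$. To obtain the interval and the inequality $\lambda_{\min}>1/\tau$, it therefore suffices to show that $W_-(2\tau)>0$.

Let $\tau\le1$. Then $t=2\tau\le T$, and $\int\cos\alpha\,d\mu_t=t/2=\tau$. The deleted arc contributes strictly less than $\tau$, so $W_-(2\tau)>0$.

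Now let $\tau\ge1$, so that $2\tau\ge T$. For $t\ge T$, the variable $q=1-u/m_+$ has density $\frac2\pi\sqrt{q/(1-q)}$ under $\mu_t/T$. This density is increasing, so the quantile function of $q$ is concave, and it vanishes at $0$.

Let $A(p)$ be the mean of $q$ over its lowest fraction $p$. By concavity, $A(p)/p$ is non-increasing. Using $\cos\alpha=1-2u$,

$$W_-(2\tau)=\frac{T\,A(1/T)-1}\tau\ \ge\ \frac{2A(1/2)-1}\tau\ >\ 0 .$$

The last inequality is the case $\tau=1$, proved above.

For $t\ge T$, the substitution $q=\sin^2\gamma'$, $0\le\gamma'\le\gamma$, gives

$$W_-(t)=1-\frac{T^2(4\gamma-\sin4\gamma)}{4\pi t},$$

which proves (14). As $\tau\to\infty$ we have $4\gamma-\sin4\gamma\sim8\pi/T$. Thus (14) applies and $\lambda_{\min}\sim1/\tau$.

As $\tau\to0$ the deleted arc shrinks to a point. For each fixed $0<\theta<1$ this gives $W_-(2\theta\tau)=(\theta-1+o(1))\tau<0$. Hence $\tau\lambda_{\min}\to1$ in this limit too. ∎

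For large $\tau$, the fixed-point coupling of model B can thus be halved, and asymptotically no further. An optimal insertion spreads the twists over the central arc of the GWW distribution (3), instead of concentrating them at $w=1$. In every case, placing a fixed point at a given coupling $\lambda$ requires $\tau>1/\lambda$.
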